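# The approximability of higher-order permuted Markov models with transition probabilities bounded from below

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic Traveling Salesman Problem; Permuted Markov models; Approximation algorithms; Hardness of approximation; Bandwidth; Bioinformatics

**Abstract.** Fitting a permuted Markov (PM) model of order $k$ to sequences of length $n$ is a traveling salesman problem whose costs depend on $k+1$ successive nodes. The case $k=2$ is the application behind the Quadratic Traveling Salesman Problem. We study how well these instances can be approximated. Let $\Delta_\alpha$ be the least Kullback–Leibler divergence from an arbitrary source to a PM model of order $k$ whose transition probabilities are all at least $\alpha$. For fixed $k$ and $\alpha>0$, we give a randomized polynomial-time algorithm that uses $O(n\log n/\varepsilon)$ samples and returns a PM model of order $k$ with divergence at most $\alpha^{-O(k)}\Delta_\alpha+\varepsilon$. Unless $\mathcal{NP}=\mathcal{RP}$, a factor $\alpha^{-\Omega(k)}$ is unavoidable for all sufficiently small $\alpha$. This lower bound holds for every $k\ge2$ over 16 letters and for every $k\ge6$ over the DNA alphabet. Under the same assumption, no finite factor is possible for any $k\ge2$ over the DNA alphabet if the bound $\alpha$ is dropped. The main combinatorial step is an $O(\log(k+1))$-approximation, in time $n^{O(k)}$, for deleting edges of minimum total weight so that a graph of bandwidth at most $k$ remains.

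## 1. Introduction

In the *Quadratic Traveling Salesman Problem* (QTSP) a tour pays for every three nodes that it visits consecutively. Fischer, Fischer, Jäger, Keilwagen, Molitor and Grosse [12,13] studied this problem in order to compute optimal *Permuted Markov* (PM) models [10,25] of order 2 for DNA sequences. Their branch-and-cut algorithm was much more successful on these instances than on uniformly random ones. In [12] they asked what structure the biological instances have, and how models of higher order can be handled.

General QTSP instances admit no polynomial-time approximation guarantee unless $\mathcal P=\mathcal{NP}$. In the application, however, the costs are conditional entropies. Every tour costs at least the entropy of the source, and the excess is the Kullback–Leibler divergence from the source to the fitted model. We call this excess the *misfit* and ask whether it can be approximated within a factor that does not depend on the sequence length $n$.

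If the dependencies may form any tree, the best model is given by a maximum spanning tree [8]; see [5] for the sample complexity. For paths, that is, for PM models of order 1, exact optimization is $\mathcal{NP}$-hard [20]. For higher orders, exact exponential-time methods and heuristics have been used [10,12,13,25]. Guarantees exist for larger model classes. For bounded treewidth, Karger and Srebro [16] approximate the gain in likelihood over independent positions, which gives no multiplicative bound on the misfit. The algorithms in [7,22] treat sources that have bounded treewidth or are very close to such a model, and [1] treats factor graphs of bounded degree. The outputs of these algorithms need not be PM models. We are not aware of an earlier approximation factor independent of $n$ for any order $k\ge2$.

We show that the answer is governed by the order $k$ and by a lower bound $\alpha$ on the transition probabilities of the models with which we compete.

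- For every source, a factor $\alpha^{-O(k)}$ is achievable, up to an additive sampling error. For fixed $k$ and $\alpha$ the time is polynomial and the number of samples is nearly linear in $n$ (Theorem 3.2).
- Unless $\mathcal{NP}=\mathcal{RP}$, this is best possible up to the constant in the exponent when $\alpha$ is sufficiently small. We prove this for $k\ge2$ with 16 letters and for $k\ge6$ with four letters (Theorem 4.1(b)).
- Without the bound $\alpha$, the problem is hard for every $k\ge2$ and four letters even when the source is exactly a PM model (Theorem 4.1(a)).

The algorithm reduces the problem to ordering the nodes of a weighted graph so that the edges spanning more than $k$ places have small total weight. Saxe [23] showed how to decide in time $n^{O(k)}$ whether this weight can be zero. Known approximation algorithms for deletion to graphs of bounded width are unweighted [15] or concern treewidth and other minor-closed properties [4,24]. Bounded bandwidth is not minor-closed. We obtain the factor $O(\log(k+1))$ for arbitrary weights (Theorem 5.1). Our relaxation has no subtour elimination constraints and allows nodes to be visited repeatedly. Repetitions turn out to be harmless if every node is placed at its first visit.

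Section 2 recalls the application, and Section 3 defines the problem and states the main theorem. Section 4 contains the complexity results and three inequalities for PM models. We treat the ordering problem in Section 5 and the learning problem in Section 6, and we list open questions in Section 7. The hardness proofs are in the Appendix.

## 2. Motivation from Bioinformatics

Transcription factor binding sites and splice sites are described by distributions on aligned sequences of a fixed length. Dependent positions need not be adjacent. A PM model therefore reorders the positions first and then reads them as an inhomogeneous Markov chain of order $k$. The variable length models of [25] are special cases.

For a given permutation, the best transition probabilities are the conditional probabilities of the source $X$. With this choice and $k=2$, reading position $w$ after positions $u$ and $v$ contributes
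$$c(u,v,w)=H(X_w\mid X_u,X_v)$$
to the expected negative log-likelihood. One artificial node turns the choice of the permutation into a QTSP with these costs [12, Section 3.2].

Our comparison models give every letter probability at least $\alpha$ in every context. Such models arise, for example, when each estimated transition distribution is mixed with a fixed share of the uniform distribution. We assume nothing about the source.

## 3. Problem description

### 3.1. Notations

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of positions, also called nodes. Let $\Sigma$ be an alphabet of size $q\ge2$, and let $k\ge1$ and $0<\alpha\le1/q$. The source $X$ has distribution $P$ on $\Sigma^V$. Logarithms are natural. Entropy, mutual information and divergence are denoted by $H$, $I$ and $\mathrm{KL}$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute from here on. We write $a\lesssim b$ for $a\le\alpha^{-O(k)}b$. As $\alpha\le 1/q\le1/2$, this absorbs factors $q^{O(k)}$ and polynomials in $k$.

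Let $\pi$ be a permutation of $V$. A pair of nodes is *short* if their places in $\pi$ differ by at most $k$, and *long* otherwise. Let $L(\pi)$ be the set of long pairs, and let $N_\pi(v)$ be the set of nodes $u\ne v$ that form a short pair with $v$. The *window* $W_\pi(v)$ consists of the nodes of $N_\pi(v)$ that precede $v$.

A *PM model of order $k$* with permutation $\pi$ is a distribution
$$Q(x)=\prod_{v\in V}Q_v(x_v\mid x_{W_\pi(v)}). \tag{1}$$
It is *$\alpha$-positive* if all transition probabilities $Q_v(\cdot\mid\cdot)$ are at least $\alpha$.

We put $g_v(x)=Q(x_v\mid x_{V\setminus\{v\}})$. This is the product of the at most $k+1$ factors of (1) that involve $v$, normalized over $x_v$. So $g_v$ depends only on $x_v$ and $x_{N_\pi(v)}$. The normalizing sum is at most 1, and hence $g_v\ge\alpha^{k+1}$ if $Q$ is $\alpha$-positive.

For $v\notin A$ let $p_{v,A}(x)=P(x_v\mid x_A)$. For a real function $f$ on $\Sigma^V$, let $\|f\|$ be its maximum norm, and let $\partial_uf$ be the largest change of $f$ caused by changing $x_u$ alone.

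**Remark 3.1.** Suppose that a distribution is proportional to a product of positive factors, each depending on a node set without long pairs. Then it has the form (1). Indeed, summing out all nodes after $v$ produces one new factor, which depends only on the last $k$ places up to $v$. So the conditional distribution of $x_v$ given its predecessors depends only on its window.

### 3.2. The approximation problem

The *misfit* of $\pi$ is its tour cost minus the entropy of the source:
$$D(\pi)=\sum_{v\in V}H(X_v\mid X_{W_\pi(v)})-H(X).$$
Every model (1) satisfies
$$\mathrm{KL}(P\|Q)=D(\pi)+\sum_{v}\mathbb E_P\,\mathrm{KL}\big(P(X_v=\cdot\mid X_{W_\pi(v)})\,\big\|\,Q_v(\cdot\mid X_{W_\pi(v)})\big). \tag{2}$$
Thus $D(\pi)$ is the least divergence attainable with $\pi$. We define
$$\Delta_\alpha=\min\{\mathrm{KL}(P\|Q): Q\text{ is an $\alpha$-positive PM model of order }k\}.$$
If $p_{v,A}\ge\alpha$ for all $v$ and all $|A|\le k$, then $\Delta_\alpha=\min_\pi D(\pi)$.

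**Theorem 3.2.** *There is a randomized algorithm that is given $k$, $\alpha$, $\varepsilon\in(0,1]$ and $\alpha^{-O(k)}\,n\log n/\varepsilon$ independent samples from an arbitrary distribution $P$ on $\Sigma^V$, and returns a PM model $\widehat Q$ of order $k$ such that, with probability at least $2/3$,*
$$\mathrm{KL}(P\|\widehat Q)\le\alpha^{-O(k)}\Delta_\alpha+\varepsilon .$$
*Its expected running time is $(n/\alpha)^{O(k)}\varepsilon^{-O(1)}$.*

The model $\widehat Q$ itself is not required to be $\alpha$-positive.

## 4. Basic results

### 4.1. Complexity results

By a *learner* we mean a randomized algorithm that draws samples from $P$, runs in time polynomial in $n$ and returns a permutation. The polynomial may depend arbitrarily on $k$ and $\alpha$. By (2), lower bounds for learners also apply to algorithms that return a PM model.

**Theorem 4.1.** *There are absolute constants $c,\alpha_0>0$ such that the following holds unless $\mathcal{NP}=\mathcal{RP}$.*

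*(a) Let $k\ge2$ and $q=4$. No learner achieves $D(\pi)\le c/k^3$ with probability at least $2/3$ for every source that is itself a PM model of order $k$.*

*(b) Let $0<\alpha\le\alpha_0$, and let $k\ge2$, $q=16$ or $k\ge6$, $q=4$. No learner achieves $D(\pi)\le\alpha^{-ck}\Delta_\alpha+1$ with probability at least $2/3$ for every source. This remains true for sources in which every letter has probability at least $\alpha$ given all other letters.*

The proof is given in the Appendix. In the range of part (b), the best factor achievable in polynomial time is therefore $\alpha^{-\Theta(k)}$.

### 4.2. Two inequalities

The first inequality says that local deviations from a model add up. It needs no positivity.

**Lemma 4.2.** *Let $Q$ be a model (1) with $\mathrm{KL}(P\|Q)<\infty$. For each $v$ let $N_\pi(v)\subseteq A_v\subseteq V\setminus\{v\}$ with $|A_v|\le4k$. Then*
$$\sum_v I(X_v;X_{A_v}\mid X_{N_\pi(v)})\le\sum_v\mathbb E_P\log\frac{p_{v,A_v}}{g_v}\le15k\,\mathrm{KL}(P\|Q).$$
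*In particular, the left-hand side is at most $15k\,D(\pi)$.*

**Proof.** The term of $v$ in the middle sum is $a_v=-H(X_v\mid X_{A_v})-\mathbb E_P\log g_v$. We have $-\mathbb E_P\log g_v\ge H(X_v\mid X_{N_\pi(v)})$. This gives the first inequality term by term and shows that $a_v\ge0$.

Select each node independently with probability $1/(4k+1)$. Let $T$ be the set of selected nodes $v$ for which no node of $A_v$ is selected. Every node belongs to $T$ with probability at least $1/(3(4k+1))\ge1/(15k)$.

No factor of (1) involves two nodes of $T$, so $Q(x_T\mid x_{V\setminus T})=\prod_{v\in T}g_v(x)$. Moreover, $A_v\cap T=\emptyset$ for $v\in T$. By the chain rule and subadditivity of entropy,
$$\mathrm{KL}(P\|Q)\ge-H(X_T\mid X_{V\setminus T})-\sum_{v\in T}\mathbb E_P\log g_v\ge\sum_{v\in T}a_v .$$
Taking the expectation over $T$ proves the second inequality. For the last statement, take the best model for $\pi$. □

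The second inequality is a standard concentration bound for mixing chains [18,19]. We include a proof to exhibit the constant $K=k^2\alpha^{-2k}$.

**Lemma 4.3.** *If $Q$ is an $\alpha$-positive PM model of order $k$, then every $f:\Sigma^V\to\mathbb R$ satisfies*
$$\log\mathbb E_Q\exp(f-\mathbb E_Qf)\le K\sum_v(\partial_vf)^2, \tag{3}$$
$$\mathbb E_Pf-\mathbb E_Qf\le\mathrm{KL}(P\|Q)+K\sum_v(\partial_vf)^2. \tag{4}$$

**Proof.** Number the nodes in the order of the model. Take two copies of the chain that agree before node $i$ and have prescribed letters at $i$. Generate the later letters in blocks of length $k$.

In each block the copies can be coupled so that, with probability at least $\alpha^k$, both produce the same fixed string. From then on they can be kept equal. Hence they differ at node $i+j$ with probability at most $b_j=(1-\alpha^k)^{\lfloor j/k\rfloor}$, and $\sum_{j\ge0}b_j=k\alpha^{-k}$.

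Given the past, the $i$-th increment of the Doob martingale of $f$ therefore lies in an interval of length $r_i=\sum_jb_j\,\partial_{i+j}f$. Young's convolution inequality gives $\sum_ir_i^2\le K\sum_v(\partial_vf)^2$, and (3) follows from Hoeffding's lemma. Inequality (4) follows from (3) and the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp f$. □

### 4.3. Reduction to weights on pairs

For an $\alpha$-positive model $Q$ we define
$$w^Q_{uv}=(\partial_ug_v)^2+(\partial_vg_u)^2 .$$
The weight of a set of pairs is the sum of the weights of its members.

**Lemma 4.4.** *Let $Q$ be an $\alpha$-positive PM model of order $k$ with permutation $\pi^*$. Then $w^Q(L(\pi^*))=0$, and every permutation $\pi$ satisfies*
$$D(\pi)\lesssim\mathrm{KL}(P\|Q)+w^Q(L(\pi)).$$

**Proof.** The first claim holds because $g_v$ depends only on $x_v$ and $x_{N_{\pi^*}(v)}$.

For the second claim we use the canonical expansion of a positive distribution, as in [1]. Fix a letter $0$, and let $x^T$ agree with $x$ on $T$ and be $0$ elsewhere. Möbius inversion gives $\log Q=\sum_{S\subseteq V}\theta_S$ with
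$$\theta_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log Q(x^T).$$
The function $\theta_S$ depends only on $x_S$.

Let $u,v\in S$ be distinct. The sum splits into $2^{|S|-2}$ mixed second differences in the coordinates $u$ and $v$. In these we may replace $\log Q$ by $\log g_v$, because $\log Q-\log g_v$ does not depend on $x_v$. Since $g_v\ge\alpha^{k+1}$,
$$\|\theta_S\|\le2^{|S|-1}\alpha^{-k-1}\,\partial_ug_v. \tag{5}$$
So $\theta_S=0$ whenever $S$ contains a long pair of $\pi^*$. The sets with $\theta_S\ne0$ thus have size at most $k+1$, and each node lies in at most $4^k$ of them.

Let $\mathcal S$ be the family of those sets with $\theta_S\ne0$ that contain a long pair of $\pi$, and put $\Phi=\sum_{S\in\mathcal S}\theta_S$. The Cauchy–Schwarz inequality and (5) give
$$\sum_v(\partial_v\Phi)^2\lesssim\sum_{S\in\mathcal S}\|\theta_S\|^2\lesssim w^Q(L(\pi)).$$
By Remark 3.1, the distribution $Q'$ proportional to $Q\exp(-\Phi)$ is a PM model with permutation $\pi$. Using (4) for $\Phi$ and (3) for $-\Phi$, we obtain
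$$\begin{aligned}D(\pi)\le\mathrm{KL}(P\|Q')&=\mathrm{KL}(P\|Q)+(\mathbb E_P\Phi-\mathbb E_Q\Phi)+\log\mathbb E_Q\exp(\mathbb E_Q\Phi-\Phi)\\&\le2\,\mathrm{KL}(P\|Q)+2K\sum_v(\partial_v\Phi)^2 .\qquad\square\end{aligned}$$

## 5. An approximation algorithm for the ordering problem

Let nonnegative rational weights $w_e$ be given on all pairs $e$ of nodes, and let $\mathrm{opt}=\min_\pi w(L(\pi))$. This is the least weight of an edge set whose deletion leaves a graph of bandwidth at most $k$. We put $s=\lceil\log_2(8k)\rceil$.

**Theorem 5.1.** *There is a randomized algorithm that returns a permutation $\pi$ with*
$$\mathbb E\,w(L(\pi))\le(128s+6)\,\mathrm{opt}.$$
*Its expected running time is $n^{O(k)}$ times a polynomial in the input length.*

### 5.1. Linear programming relaxation

A *word* is a sequence of $n$ nodes in which nodes may be repeated or missing. Let $e=\{u,v\}$. The *defect* $\mathrm{def}_e(\omega)$ of a word $\omega$ is the number of occurrences of $u$ with no $v$ within $k$ places, plus the number of occurrences of $v$ with no $u$ within $k$ places.

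For every node $t$ we choose a distribution $\mu_t$ on the words that contain $t$. The relaxation is
$$\begin{aligned}\text{minimize }\ &\sum_ew_e\ell_e\\ \text{subject to }\ &\mathbb E_{\omega\sim\mu_t}\,\mathrm{def}_e(\omega)\le\ell_e\qquad\text{for all nodes }t\text{ and all pairs }e.\end{aligned} \tag{6}$$
A permutation has defect 2 on its long pairs and 0 on its short pairs. Hence the value of (6) is at most $2\,\mathrm{opt}$.

Problem (6) can be written as a linear program of size $n^{O(k)}$. The words containing $t$ are the source–sink paths of an acyclic network whose states record the number of entries written, the last $2k$ entries, and whether $t$ has occurred. The contribution of place $i$ to the defects is determined on the arc that writes entry $\min\{i+k,n\}$. So we may represent $\mu_t$ by a unit flow, and the expected defects are linear in this flow. We sample from $\mu_t$ by decomposing the flow into paths.

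Fix an optimal solution, and let $d$ be the shortest-path distance in the complete graph with edge lengths $\ell_e$.

**Lemma 5.2.** *Let $C\subseteq V$ and $t\in V$ satisfy $d(t,v)\le1/2$ for all $v\in C$. Concatenate independent words from $\mu_t$ until all nodes of $C$ have appeared, and order $C$ by first occurrence. Then each pair $e\subseteq C$ is long with probability at most $2\ell_e$. The expected number of words is at most $2|C|$.*

**Proof.** Let $v\in C$ and take a shortest path from $t$ to $v$. If a word contains $t$ but not $v$, then it contains exactly one end of some edge of this path, and that edge has positive defect. By (6), a word from $\mu_t$ misses $v$ with probability at most $d(t,v)\le1/2$. This bounds the expected number of words.

Let $e=\{u,v\}\subseteq C$, and let $\omega$ be the first word that contains $u$ or $v$. Its distribution is $\mu_t$ conditioned on an event of probability at least $1/2$. Thus $\mathrm{def}_e(\omega)>0$ with probability at most $2\ell_e$.

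Suppose that $\mathrm{def}_e(\omega)=0$ and that $u$ is the first of the two nodes to occur. Its first occurrence has a $v$ within $k$ places, necessarily after it. So the first occurrences of $u$ and $v$ are at most $k$ places apart. Deleting other entries does not increase this distance. □

### 5.2. Clustering the nodes

It remains to partition $V$ cheaply into sets to which Lemma 5.2 applies. We use the uniform metric labeling relaxation of Kleinberg and Tardos [17], which also appears in [15]:
$$\begin{aligned}\text{minimize }\ &\sum_{\{u,v\}}w_{uv}\sum_t|z_{ut}-z_{vt}|\\ \text{subject to }\ &\sum_tz_{vt}=1\ \ (v\in V),\qquad z\ge0,\qquad z_{vt}=0\ \text{ if }d(v,t)>1/2.\end{aligned} \tag{7}$$
The next lemma rests on the known fact that graphs of small pathwidth have good low-diameter decompositions [3]. Our proof of the form needed here uses the shortest path decompositions of [2].

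**Lemma 5.3.** *The value of (7) is at most $(128s+2)\,\mathrm{opt}$.*

**Proof.** Fix an optimal permutation, and let $G$ be the graph of its short pairs, with lengths $\ell_e$. We write $d_G$ for distances in $G$ and $d_C$ for distances in the induced subgraph $G[C]$. The distance to the empty set is infinite. Let $r=1/4$.

We define *pieces* recursively, starting with $V$. In a piece $C$ choose a shortest path $S_C$ of $G[C]$ from the first to the last node of $C$. The components of $G[C\setminus S_C]$ are again pieces.

Every node $v$ lies in at most $k$ pieces. Indeed, if $v\in C$ has place $i$, then $S_C$ uses one of the places $i,\dots,i+k-1$, and the paths of different pieces are disjoint.

As *centers* of $C$ choose a maximal subset of $S_C$ with pairwise $d_C$-distances greater than $r$. For a center $t$ of $C$ put
$$\varphi_t(v)=\min\big\{\max\{2r-d_C(v,t),0\},\ d_G(v,V\setminus C)\big\}\qquad(v\in C),$$
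and $\varphi_t(v)=0$ for $v\notin C$. If $t$ is not a center, put $\varphi_t=0$. These functions have three properties.

1. *For every edge $uv$ of $G$ we have $|\varphi_t(u)-\varphi_t(v)|\le\ell_{uv}$.* If both ends lie in $C$, this is the triangle inequality. If only $u$ does, then $\varphi_t(u)\le d_G(u,V\setminus C)\le\ell_{uv}$.

2. *For each $v$ at most $4k$ values $\varphi_t(v)$ are positive, and they belong to nodes $t$ with $d(v,t)<1/2$.* The relevant centers of one piece lie on a shortest path and have pairwise distances strictly between $r$ and $4r$. So there are at most four of them. Moreover, $d\le d_C$.

3. *For each $v$ some $\varphi_t(v)$ is at least $r/2$.* Let $C$ be the smallest piece containing $v$ with $d_G(v,V\setminus C)\ge r/2$. If $v\notin S_C$, then a path from $v$ of length less than $r/2$ leaves the next smaller piece containing $v$. This path stays in $C$, so it meets $S_C$. In either case $d_C(v,S_C)\le r/2$, and a center $t$ of $C$ has $d_C(v,t)\le3r/2$.

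Define $z_{vt}=\varphi_t(v)^s/\sum_{t'}\varphi_{t'}(v)^s$. By properties 2 and 3 this is feasible for (7).

Let $uv$ be an edge of $G$, and put $a=(\varphi_t(u))_t$ and $b=(\varphi_t(v))_t$. We may assume that $\|a\|_s\ge\|b\|_s$. The three properties give $\|a-b\|_s\le(8k)^{1/s}\ell_{uv}\le2\ell_{uv}$ and $\|a\|_s\ge1/8$. From $|a_t^s-b_t^s|\le s|a_t-b_t|(a_t^{s-1}+b_t^{s-1})$ and Hölder's inequality we get
$$\sum_t|z_{ut}-z_{vt}|\le\frac{2\sum_t|a_t^s-b_t^s|}{\|a\|_s^s}\le\frac{4s\,\|a-b\|_s}{\|a\|_s}\le64s\,\ell_{uv}.$$
Hence the edges of $G$ contribute at most $64s\cdot2\,\mathrm{opt}$ to (7). The other pairs have total weight $\mathrm{opt}$ and contribute at most $2\,\mathrm{opt}$. □

### 5.3. The algorithm

**Proof of Theorem 5.1.** Solve (6) and then (7). Round $z$ as in [17]: repeatedly choose $t\in V$ and $\vartheta\in(0,1]$ uniformly at random, and give the label $t$ to all unlabeled nodes $v$ with $z_{vt}\ge\vartheta$. Each node is labeled after $n$ rounds in expectation.

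Two nodes $u,v$ can get different labels only if the first round that labels one of them does not label both. This has probability
$$\frac{\sum_t|z_{ut}-z_{vt}|}{\sum_t\max\{z_{ut},z_{vt}\}}\le\sum_t|z_{ut}-z_{vt}|.$$

All nodes with label $t$ are within distance $1/2$ of $t$. Order each label class by Lemma 5.2 and concatenate the classes. A long pair either has two different labels or is long within its class. The expected weight of the long pairs is therefore at most
$$(128s+2)\,\mathrm{opt}+2\sum_ew_e\ell_e\le(128s+6)\,\mathrm{opt}.\qquad\square$$

## 6. An approximation algorithm for PM models

Let $Q$ be an $\alpha$-positive model with $\mathrm{KL}(P\|Q)=\Delta_\alpha$. Let $\pi^*$ be its permutation and $N(v)=N_{\pi^*}(v)$. The algorithm does not know $Q$, so it must estimate the weights $w^Q$ from samples of $P$. It does so by a neighborhood search in the spirit of [1,6], after setting aside the positions on which the source is too degenerate.

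### 6.1. The algorithm

Put $\beta=\alpha^{4k+1}$. We use two independent batches of $m$ samples each. Let $\widehat P$ be the empirical distribution of the first batch, and let $\widehat p_{v,A}$ be its conditional probabilities.

1. Call a set $A$ with $1\le|A|\le4k+1$ *rare* if $\widehat P(X_A=a)<\beta/4$ for some $a\in\Sigma^A$. Choose a maximal family of disjoint rare sets, and let $U$ be the set of nodes that it does not cover.

2. For $v\in U$ and $A\subseteq U\setminus\{v\}$ with $|A|\le2k$ let
$$\mathrm{dev}(v,A)=\max\{\|\widehat p_{v,B}-\widehat p_{v,A}\|:A\subseteq B\subseteq U\setminus\{v\},\ |B|\le4k\}.$$
Choose such a set $A=\widehat A_v$ with minimum $\mathrm{dev}(v,A)$, and put $\widehat g_v=\widehat p_{v,\widehat A_v}$. For $v\notin U$ put $\widehat g_v=1/q$.

3. Apply Theorem 5.1 to the weights $w_{uv}=(\partial_u\widehat g_v)^2+(\partial_v\widehat g_u)^2$, and let $\pi$ be the result.

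4. Return the model $\widehat Q$ with permutation $\pi$ whose transition probabilities are the add-one estimates from the second batch.

No subset of $U$ is rare, so the conditional probabilities in Step 2 are defined.

### 6.2. Analysis

**Lemma 6.1.** *Let $\eta\le\beta/8$, and suppose that $|\widehat P(X_A=a)-P(X_A=a)|\le\eta$ for all $|A|\le4k+1$ and all $a$. Then*
$$\mathcal E:=\sum_v\|\widehat g_v-g_v\|^2\lesssim\Delta_\alpha+n\eta^2 .$$

**Proof.** We first bound the number of nodes set aside. Let $A_1,\dots,A_j$ be the sets chosen in Step 1, with rare values $a_1,\dots,a_j$. We have $P(X_{A_i}=a_i)\le\beta/2$. On the other hand $Q(X_{A_i}=a_i)\ge\beta$, because under $Q$ every letter has probability at least $\alpha$ given all earlier letters.

Apply (4) to $f=-\lambda\sum_i\mathbf 1[x_{A_i}=a_i]$ with $\lambda>0$. The sets are disjoint, so
$$\lambda j\beta/2\le\Delta_\alpha+K\lambda^2j(4k+1).$$
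The choice $\lambda=\beta/(4K(4k+1))$ gives $j\le4\Delta_\alpha/(\lambda\beta)$. Hence $|V\setminus U|\lesssim\Delta_\alpha$.

At most $(2k+1)|V\setminus U|$ nodes $v$ violate $\{v\}\cup N(v)\subseteq U$. Each of them contributes at most 1 to $\mathcal E$.

Now suppose that $\{v\}\cup N(v)\subseteq U$. Call $B$ *admissible* if $N(v)\subseteq B\subseteq U\setminus\{v\}$ and $|B|\le4k$. Let $\delta_v$ be the maximum of $\mathbb E_P\log(p_{v,B}/g_v)$ over admissible sets $B$. By Lemma 4.2, the numbers $\delta_v$ have sum at most $15k\Delta_\alpha$.

Let $B$ be admissible. Every value of $X_B$ has probability at least $\beta/4$ under $\widehat P$ and at least $\beta/8$ under $P$. Pinsker's inequality gives $\delta_v\ge(\beta/4)\|p_{v,B}-g_v\|^2$. Comparing numerators and denominators gives $\|\widehat p_{v,B}-p_{v,B}\|\le8\eta/\beta$. Therefore
$$\|\widehat p_{v,B}-g_v\|\le\xi_v:=2\sqrt{\delta_v/\beta}+8\eta/\beta .$$
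It follows that $\mathrm{dev}(v,\widehat A_v)\le\mathrm{dev}(v,N(v))\le2\xi_v$. The set $B=\widehat A_v\cup N(v)$ is admissible, so
$$\|\widehat g_v-g_v\|\le\|\widehat p_{v,\widehat A_v}-\widehat p_{v,B}\|+\|\widehat p_{v,B}-g_v\|\le3\xi_v .$$
Squaring and summing proves the lemma. □

**Proof of Theorem 3.2.** Let $\eta^2=\alpha^{Ck}\varepsilon/n$ with a sufficiently large absolute constant $C$. By Hoeffding's inequality and a union bound, $m=O(k\log(nq)/\eta^2)$ samples ensure the hypothesis of Lemma 6.1 with probability at least $8/9$. Assume that it holds.

For $u\ne v$ we have $|\partial_u\widehat g_v-\partial_ug_v|\le2\|\widehat g_v-g_v\|$. For fixed $v$, both terms on the left vanish for all but at most $4k$ nodes $u$. Hence every set $F$ of pairs satisfies
$$w(F)\le2w^Q(F)+32k\mathcal E,\qquad w^Q(F)\le2w(F)+32k\mathcal E. \tag{8}$$
Taking $F=L(\pi^*)$ shows that the optimum in Step 3 is at most $32k\mathcal E$. By Theorem 5.1 and Markov's inequality, $w(L(\pi))\lesssim\mathcal E$ with probability at least $8/9$. In that case (8) and Lemmas 4.4 and 6.1 give $D(\pi)\lesssim\Delta_\alpha+n\eta^2$. By the choice of $C$,
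$$D(\pi)\le\alpha^{-O(k)}\Delta_\alpha+\varepsilon/2 .$$

The analysis of Step 4 is standard; compare [5]. Suppose that a context occurs $j$ times and is followed $j_a$ times by the letter $a$, whose true conditional probability is $p_a>0$. The estimate is $(j_a+1)/(j+q)$. Given $j$, we have $\mathbb E[1/(j_a+1)]\le1/((j+1)p_a)$. By Jensen's inequality, the expected divergence in this context is at most
$$\log\frac{j+q}{j+1}\le\frac q{j+1}.$$
If the context has probability $p$, then $p\,\mathbb E[1/(j+1)]\le1/m$. There are at most $nq^k$ contexts, so the sum in (2) has expectation at most $nq^{k+1}/m$. For $m\ge18nq^{k+1}/\varepsilon$ it is at most $\varepsilon/2$ with probability at least $8/9$.

All three events hold with probability at least $2/3$. Both requirements on $m$ are met by $m=\alpha^{-O(k)}n\log n/\varepsilon$. The running time follows from Theorem 5.1 and the enumeration of sets of size $O(k)$ in Steps 1 and 2. □

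## 7. Summary and future research

The traveling salesman instances that come from PM models have a structure that general instances lack. For every fixed order, their misfit can be approximated within a constant factor relative to the best $\alpha$-positive model. In the range of Theorem 4.1(b), the best factor is $\alpha^{-\Theta(k)}$ unless $\mathcal{NP}=\mathcal{RP}$.

These are worst-case statements with large constants. We have not tested the algorithm, and the results do not bound the running times of branch-and-cut reported in [12]. It would be interesting to try relaxation (6) on those data.

Part (b) of Theorem 4.1 remains open for the DNA alphabet when $2\le k\le5$. We also do not know whether the logarithmic factor in Theorem 5.1 is necessary, or whether the bound $\alpha$ can be dropped if the returned PM model may have an order larger than $k$.

## Appendix

**Proof of Theorem 4.1.** Both parts use one construction, which encodes a packing problem. There are *jobs* with integer sizes and *frames* with integer capacities, all greater than $2k$. Each job is *eligible* for some of the frames, and for at least one. A *packing* assigns every job to such a frame without exceeding the capacities. Confining jobs between barriers is an idea from hardness proofs for bandwidth [21]. Here hidden random bits draw the jobs into the frames.

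*The graph.* Let $h=\lfloor k/2\rfloor$. The graph $G$ has one component for each job and each frame, and its node set is $V$.

- A job of size $a$ is a path with $(k-h)a$ nodes.
- A frame of capacity $b$ consists of two disjoint cliques $B,B'$ with $k+1$ nodes each, and a path $c_0,c_1,\dots,c_{hb}$ with $c_0\in B$, $c_{hb}\in B'$ and new inner nodes. It also contains the edges $c_{ih}c_{(i+1)h}$ for $0\le i<b$.

The maximum degree is at most $k+2$.

A packing yields a *packed permutation* as follows. List each frame in the order $B,c_1,\dots,c_{hb-1},B'$, with $c_0$ last in $B$ and $c_{hb}$ first in $B'$. Insert $k-h$ slots after each $c_{ih}$, $0\le i<b$. Fill the slots from left to right with the paths of the assigned jobs, delete unused slots, and concatenate the frames.

Consecutive slots of a frame are at most $h+1\le k$ places apart, so all edges of $G$ are short. Any $k$ consecutive places within the span of a frame contain at least $h$ consecutive nodes of that frame.

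Now let $\pi$ be arbitrary. Call a component of $G$ *intact* if all its edges are short, and *damaged* otherwise. Each clique of an intact frame fills $k+1$ consecutive places, so no short edge has its ends on opposite sides of it. We call the places between the two cliques the *cell* of the frame.

The inner nodes of the frame are connected and are adjacent to both cliques, so they lie in the cell. The nodes $c_0$ and $c_{hb}$ are at most $kb$ places apart. Hence the cell contains at most $(k-h)b$ nodes of other components. An intact job lies entirely in the cell or entirely on one side of the frame.

Call a job node *exposed* if it is more than $k$ places away from every frame for which its job is eligible. We have shown two facts.

(i) The intact jobs in the cell of an intact frame respect its capacity.

(ii) If a job and all its eligible frames are intact, and the job lies in none of their cells, then all but at most $2k$ of its nodes are exposed.

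*The source.* Each letter consists of a spin and $d$ signal bits, so $q=2^{d+1}$. We take $d=1$ in part (a) and $d=3$ in part (b).

The probability of a spin vector $\sigma\in\{\pm1\}^V$ is proportional to $(1+\frac1{k+2})^j$, where $j$ is the number of edges of $G$ whose ends have equal spins. Given all other spins, each value of a spin has probability at least $1/4$.

Independently of the spins, there are independent *hidden bits*, each equal to 1 with probability $\rho\le1/2$. Every job is attached to one hidden bit, and every frame *carries* at most $d$ hidden bits. A job is eligible for exactly the frames that carry its bit. Given the hidden bits, the signal bits are independent and have the following distributions.

- A frame node has one signal bit for each hidden bit $Z$ that its frame carries. This bit equals $Z$ with probability $1-\nu$.
- A node of a job attached to $Z$ has one signal bit that equals 1 with probability $\frac12+\frac Z{4k}$.
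- All remaining signal bits are uniform.

The parameters $\rho$ and $\nu$ will be rational constants. Listing the components of $G$ one after another gives a layout of bandwidth at most $k$, so the spins can be generated by dynamic programming. Thus $P$ can be sampled in polynomial time with exponentially small error.

For a hidden bit $Z$, let $Y_v$ be the signal bit of $v$ that belongs to $Z$, or a constant if there is none. Entropy is additive over independent parts, so
$$D(\pi)=D_\sigma(\pi)+\sum_ZD_Z(\pi),$$
where $D_\sigma$ and $D_Z$ are the misfits for the sources $\sigma$ and $Y=(Y_v)_{v\in V}$. The $Y_v$ are independent given $Z$, and hence
$$D_Z(\pi)=\sum_vI(Y_v;Z\mid Y_{W_\pi(v)})-I(Y;Z). \tag{9}$$

A bit with mean $p$ has entropy at most $2\sqrt{p(1-p)}$. We apply this to the posterior distribution of $Z$. If $A$ contains $h$ nodes of a frame carrying $Z$, we obtain
$$H(Z\mid Y_A)\le2\sqrt{\rho(1-\rho)}\,\Big(2\sqrt{\nu(1-\nu)}\Big)^h\le\tau:=(4\nu)^{h/2}. \tag{10}$$

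*A lower bound on the misfit.* Assume that $\tau k^2/\rho$ is below a sufficiently small absolute constant. We claim that every $\pi$ satisfies
$$D(\pi)=\Omega(k^{-3})\cdot\big(\#\{\text{damaged components}\}+\rho\cdot\#\{\text{exposed nodes}\}\big). \tag{11}$$

First let $uv$ be a long edge of $G$. Let $A_v$ consist of $N_\pi(v)$ and the neighbors of $v$ in $G$, so that $|A_v|\le3k+2\le4k$. Flipping $\sigma_u$ changes the probability of $\sigma_v=1$ given $\sigma_{A_v}$ by $\Omega(1/k)$. It does not change the probability given $\sigma_{N_\pi(v)}$. Each value of $\sigma_u$ has probability at least $1/4$ given the other spins in $A_v$. So Pinsker's inequality yields
$$I(\sigma_v;\sigma_{A_v}\mid\sigma_{N_\pi(v)})=\Omega(k^{-2}).$$
Every damaged component contains such a node $v$.

Next let $v$ be an exposed node of a job attached to $Z$. Apart from constants, $Y_{N_\pi(v)}$ consists of at most $2k$ signal bits of job nodes. Each of them multiplies the odds of $Z=1$ by $1\pm\frac1{2k}$, so the total factor lies in $[1/4,3]$. The posterior variance of $Z$ is therefore $\Omega(\rho)$, and Pinsker's inequality gives $I(Y_v;Z\mid Y_{N_\pi(v)})=\Omega(\rho/k^2)$.

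Let $A_v$ consist of $N_\pi(v)$ and $h$ consecutive nodes of a frame carrying $Z$. By (10) and the assumption on $\tau$,
$$I(Y_v;Y_{A_v}\mid Y_{N_\pi(v)})\ge I(Y_v;Z\mid Y_{N_\pi(v)})-H(Z\mid Y_{A_v})=\Omega(\rho/k^2).$$
Now (11) follows from Lemma 4.2, applied to $\sigma$ and to each source $Y$, with $A_v=N_\pi(v)$ at all other nodes.

*Part (a).* We reduce from Bin Packing with numbers in unary, which is $\mathcal{NP}$-complete [14]. Multiply all numbers by $3k$, and let the bins be the frames. Use a single hidden bit, carried by all frames, with $\rho=1/2$ and $\nu=0$. Then $\tau=0$ and $q=4$.

Suppose that a packing exists, and let $\pi$ be its packed permutation. Then $D_\sigma(\pi)=0$ by Remark 3.1. The first node reveals $Z$, and so does the window of every later node. By (9), $D_Z(\pi)=H(Z)-H(Z)=0$. Thus $P$ is a PM model of order $k$.

Conversely, let $D(\pi)\le c/k^3$ with $c$ sufficiently small. By (11) there are no damaged components and no exposed nodes. By (ii) and (i), the cells define a packing. We can verify a proposed packing, so a learner as in (a) would put Bin Packing in $\mathcal{RP}$.

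*Part (b).* Feige [11] showed the following for 3-CNF formulas in which each variable occurs exactly five times: it is $\mathcal{NP}$-hard to distinguish satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses.

Replace the five occurrences of each variable by five new variables joined by a cycle of implications. An assignment violating $j$ new clauses yields an assignment violating at most $6j$ old ones. So the problem remains hard, with an absolute fraction $\gamma>0$, for formulas whose clauses have two or three literals and in which every literal occurs at most twice. Let such a formula with $r$ clauses be given.

Let $\nu$ be a power of two with $(4\alpha)^{1/3}\le\nu\le2(4\alpha)^{1/3}$, and put
$$M=\lfloor\tau^{-1/2}\rfloor,\qquad\rho=1/M .$$
If $\alpha_0$ is small enough, then $\nu\le1/4$ and $M\ge\alpha^{-c_1k}$ for an absolute constant $c_1>0$. Decreasing $\alpha_0$ further, independently of $k$, we get $M\ge4k$. Since $\tau/\rho\le1/M$, we also get the assumption needed for (11). Every letter has probability at least $\nu^3/4\ge\alpha$ given all other letters. Hence $\Delta_\alpha=\min_\pi D(\pi)$.

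The packing instance follows the reduction for graph balancing in [9].

- Each literal has a frame of capacity $2M$. Each clause with $j$ literals has a frame of capacity $(j-1)M$.
- Each variable has a job of size $2M$, eligible for the frames of its two literals.
- Each occurrence of a literal in a clause has a job of size $M$, eligible for the frames of that literal and that clause.

Every job has its own hidden bit. There are $O(r)$ jobs, and each frame carries at most three bits, so $q=16$.

Suppose that the formula is satisfiable. Put each variable job into the frame of its false literal. For each clause, put the job of one true occurrence into the frame of its literal, and the other jobs into the frame of the clause. This is a packing, and its packed permutation $\pi$ has $D_\sigma(\pi)=0$.

For a hidden bit $Z$, the sum in (9) has $O(kM)$ nonzero terms. The first $k$ nodes of each of the two frames carrying $Z$ contribute at most $H(Z)\le2\sqrt\rho$ each. By (10), every other term is at most $\tau\le M^{-2}$. Therefore
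$$\Delta_\alpha=O\big(kr/\sqrt M\big). \tag{12}$$

Now let the formula and $\pi$ be arbitrary. Call a job *good* if it and both its eligible frames are intact and it lies in one of their cells. Call it *bad* otherwise. A damaged component makes at most three jobs bad. By (ii), every other bad job has at least $M-2k\ge M/2$ exposed nodes. By (11), the number of bad jobs is $O(k^3)D(\pi)$.

For each good variable job, choose a literal whose cell contains it and set that literal to false. Set the other variables arbitrarily. Consider a clause whose occurrence jobs and variable jobs are all good. By (i), one of its occurrence jobs is outside the cell of the clause, so it lies in the cell of its literal. By (i) again, that cell does not also contain the variable job. Hence this literal is true.

Each job concerns at most four clauses, so the assignment violates $O(k^3)D(\pi)$ clauses.

Take $c\le c_1/4$, and run a learner as in (b) on a satisfiable formula. When it succeeds, (12) shows that the assignment obtained from its output violates at most
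$$O\big(k^4\alpha^{c_1k/4}\big)\,r+O(k^3)$$
clauses. This is less than $\gamma r$ if $\alpha_0$ is a sufficiently small absolute constant and $r$ is large in terms of $k$. Smaller formulas are solved by enumeration. Accepting exactly when fewer than $\gamma r$ clauses are violated gives an $\mathcal{RP}$ algorithm for the gap problem. This proves (b) for $q=16$.

Finally, let $k\ge6$. Give each node only one signal bit. The nodes of a frame, in the order listed above, report its three signal bits in turn. Any $h$ consecutive nodes of the frame then contain at least $h'=\lfloor h/3\rfloor\ge k/11$ noisy copies of each hidden bit that it carries. Estimate (10) was only used for sets containing $h$ consecutive nodes of a frame, and for these it holds with $\tau=(4\nu)^{h'/2}$. The rest of the proof is unchanged, with a smaller constant $c_1$, and now $q=4$. □
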